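# A Conditionally Tight Bias Threshold for Learning-Augmented TSP and Maximum Acyclic Subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

Bampis, Escoffier, Fotakis, Patsilinakos and Xefteris showed that many NP-hard permutation problems can be solved in polynomial time from independent predictions of the order of each pair in an optimal solution. Each prediction must be correct with probability at least $1/2+\epsilon$, for a constant $\epsilon>0$. We ask how small $\epsilon$ can be.

For TSP with distances 1 and 2, unweighted Maximum Acyclic Subgraph, and keyword auctions with externalities, we show that $\epsilon=1/\sqrt{f(n)\log n}$ is too small for every computable, nondecreasing, unbounded $f$, unless W[1] has randomized fixed-parameter algorithms. Conversely, if all pairs are queried, every decomposable or $c$-local problem can be solved with high probability in time $2^{O(1/\epsilon^2)}n^{O(1)}$. This is polynomial for $\epsilon=\Omega(1/\sqrt{\log n})$.

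The lower bound does not need the Exponential Time Hypothesis. It rests on a leakage-resilient encoding of nondeterministic computations with constant overhead in space, and it uses the predictor's freedom to describe any optimal solution.

## 1 Introduction

A learning-augmented algorithm receives unreliable information from a predictor along with its input [20]. For an NP-hard problem this information usually concerns an optimal solution, and one asks how unreliable it can be before the hardness returns. Predictions slightly better than a coin toss improve the approximability of Max-Cut and related problems [10, 15]. Predictions have also been used in exact exponential algorithms [5].

For permutation problems they achieve much more. In the model of Bampis, Escoffier, Fotakis, Patsilinakos and Xefteris [3], the predictor fixes an optimal permutation and reports the order of each pair of elements. The reports are independent, and each is correct with probability at least $1/2+\epsilon$. We call $\epsilon$ the *bias*. Using the noisy sorting algorithm of Braverman and Mossel [9], they solve every *decomposable* or *$c$-local* problem exactly with high probability. Their examples include Maximum Acyclic Subgraph and the Traveling Salesperson Problem (TSP). The approach was later extended to scheduling on parallel machines [4].

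The sorting step takes time $n^{O(\epsilon^{-4})}$, so this result requires constant bias. The lower bounds in [3] do not concern the predictions themselves. They concern *$k$-position enhanced* instances, in which some optimal permutation moves each element by at most $k$ places, and they show that $k=O(\log n)$ cannot be relaxed. Their proofs pad a small hard instance with dummy elements and invoke the Exponential Time Hypothesis (ETH).

This argument is now in doubt. Refutations of ETH have been announced, as reported in [4], and so have subexponential algorithms for TSP and for vertex-ordering problems [26, 27]. We do not rely on these claims. If they hold, however, a padded instance with slightly more than $\log n$ essential elements is easy, and both the bias and the displacement might admit unexpected improvements.

Our main result limits both improvements, under an assumption that is implied by randomized ETH and is not known to imply it.

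**Theorem 1.** *Let $P$ be unweighted Maximum Acyclic Subgraph, symmetric TSP with distances 1 and 2, or welfare maximization in keyword auctions with externalities and window size 1. Let $f$ be computable, nondecreasing and unbounded. Suppose that a polynomial-time algorithm solves $P$ with probability at least $2/3$ from predictions of bias*
$$\epsilon=\frac1{\sqrt{f(n)\log n}}.$$
*Then every problem in W[1], and even every problem in XNLP, has a randomized fixed-parameter algorithm. The conclusion also holds if the algorithm works only on $f(n)\log n$-position enhanced instances.*

The algorithm in Theorem 1 may read all $\binom n2$ predictions. We complement it with a matching upper bound.

**Theorem 2.** *Let $P$ be decomposable, or $c$-local for a constant $c$, with cost terms computable in polynomial time. Given $\epsilon$ and all $\binom n2$ predictions of bias $\epsilon$, one can solve $P$ with probability at least $1-1/n$ in time $2^{O(1/\epsilon^2)}n^{O(1)}$. The hidden constants do not depend on $\epsilon$.*

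Thus, unless W[1] has randomized fixed-parameter algorithms, the threshold for polynomial time for the three problems of Theorem 1 is
$$\epsilon=\Theta\big(1/\sqrt{\log n}\big).$$
Under the same assumption, the exponent $1/\epsilon^2$ is optimal for them up to a constant factor. Indeed, a running time $2^{K/h(K)}n^{O(1)}$, with $K=\epsilon^{-2}$ and $h$ computable, nondecreasing and unbounded, would be polynomial for $f(n)=h(\lceil\log n\rceil)$. The last sentence of Theorem 1 also re-establishes the tightness of $O(\log n)$-position enhancement without ETH.

To prove Theorem 1 we spread the hardness over the whole permutation, which simulates a long computation with $\Theta(\epsilon^{-2})$ bits of memory. The predictions observe every step of this computation, and they would soon reveal any bit that is merely copied from step to step. The computation must therefore hide its state, and it can afford only a constant factor more memory to do so.

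The closest earlier work on hardness given partial knowledge of a witness is that of Gál, Halevi, Lipton and Petrank [13]. Computing while random wires leak was studied by Ishai, Sahai and Wagner [17], Ajtai [1], and Ananth, Ishai and Sahai [2]. Duc, Dziembowski and Faust [11] related this model to noisy leakage. The compilers we know of replace each wire by a number of wires that grows with the security parameter, which would not give a tight threshold here.

Our construction combines several known ideas:

- coset coding [22] with sparse expanding matrices [14, 25], in the spirit of constant-overhead and single-shot fault tolerance [16, 8];
- randomization of products in a non-abelian group [19, 21];
- the use of a second, fake witness [12];
- a comparison between noise and erasures [23].

We do not prove the lower bound for Minimum Linear Arrangement or for the scheduling problem of [3]. Our hard instances have many optimal solutions, and we leave open whether Theorem 1 holds when the optimum is unique.

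## 2 Background and Overview

### 2.1 Definitions

An instance has $n$ elements $a_1,\dots,a_n$, and its solutions are permutations of them. For a vector $a$, we write $|a|$ for the number of nonzero coordinates. A randomized fixed-parameter algorithm has one-sided error and runs in time $g(\kappa)m^{O(1)}$ on inputs of size $m$ with parameter $\kappa$.

**Definition 3.** A *table of predictions of bias $\epsilon$* for a permutation $\sigma$ consists of values $q(u,v)=-q(v,u)\in\{-1,1\}$, independent over unordered pairs. Whenever $u$ precedes $v$ in $\sigma$, we have $q(u,v)=1$ with probability at least $1/2+\epsilon$. The bias is *exact* if all these probabilities equal $1/2+\epsilon$.

As in [3], an algorithm must achieve its success probability for every instance, every optimal $\sigma$, and every such distribution of the table. Its task is to return some optimal permutation.

Our reductions pass through constraint systems that are long and narrow.

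**Definition 4.** A *layered system of width $w$* is a constraint satisfaction instance whose variables are divided into *rounds* $1,2,\dots$, with at most $w$ variables per round. Domains have size at most 6. Each constraint involves at most 10 variables, all within two consecutive rounds. Each variable occurs in at most 16 constraints.

**Definition 5.** A random set $L$ of variables is *$\gamma$-sparse* if $\Pr[F\subseteq L]\le\gamma^{|F|}$ for every fixed set $F$. A fixed set of variables is *harmless* for two random assignments $z^0,z^1$ if their restrictions to it have the same distribution. The assignments are *$\gamma$-indistinguishable* if every $\gamma$-sparse random set is harmless with probability at least $0.99$.

### 2.2 Framework Overview

The first ingredient says that a prediction of bias $\epsilon$ is worth no more than an exact answer given with probability $4\epsilon^2$. It is a special case of a result of Polyanskiy and Wu [23], and we include the short proof.

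**Lemma 6** [23]. *Let $(S,X)$ be jointly distributed, with $S\in\{0,1\}$ and $X$ a vector of signs. Obtain $Y$ by flipping each coordinate of $X$ independently with probability $1/2-\epsilon$. Let $R$ contain each coordinate independently with probability $\eta=4\epsilon^2$, independently of $(S,X)$. Then $I(S;Y)\le I(S;X_R\mid R)$.*

*Proof.* Let $h$ be the binary entropy in nats, and put $p'=\frac12+2\epsilon(p-\frac12)$. The function $\eta h(p)-h(p')$ has second derivative
$$-\frac{\eta}{p(1-p)}+\frac{\eta}{p'(1-p')}\le0,$$
so it is concave.

We replace noisy coordinates by randomly erased ones, one at a time. Let $e$ be the current coordinate and let $V$ be the observations of all the others. Jensen's inequality, applied to $p=\Pr[X_e=1\mid S,V]$ for each value of $V$, gives
$$I(S;Y_e\mid V)\le\eta\, I(S;X_e\mid V).$$
The right side is the information gained by seeing $X_e$ with probability $\eta$. By the chain rule, no replacement decreases the information about $S$. ∎

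The second ingredient is the core of the paper. It is proved in Section 4.

**Lemma 7.** *There are a constant $\gamma>0$ and a randomized polynomial-time algorithm with the following behavior. The input is a 3-CNF formula $\varphi$ with a path decomposition of its primal graph, of total size $N$, and an upper bound $\omega$ on the width with $\log N\le\omega\le N$. The output is a layered system $\Psi$ of width $O(\omega)$ with at least $N$ variables, together with a polynomial-time sampler for a random assignment $z^0$. Moreover:*

1. *$\Psi$ is satisfiable if and only if $\varphi$ is.*
2. *If $\varphi$ is satisfiable, then with probability at least $0.99$ over the construction there is a random satisfying assignment $z^1$ of $\Psi$ such that $z^0$ and $z^1$ are $\gamma$-indistinguishable.*

We will encode assignments of $\Psi$ as permutations so that each variable affects the order of only $O(\omega)$ pairs. When $\epsilon^2\omega$ is a small constant, Lemma 6 shows that the predictions reveal no more than a sparse set of variables. Predictions generated from $z^0$, which requires no knowledge of a solution, are then almost as useful as genuine ones.

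## 3 Local encodings

We now define the property of a permutation problem that the lower bound needs, and verify it for our three problems.

**Definition 8.** A permutation problem with a polynomial-time computable objective has *local encodings* if the following can be computed in polynomial time from a layered system $\Psi$ of width $w$:

- an instance with at least as many elements as $\Psi$ has variables, and a threshold $\theta$;
- for each element $u$, a round $t(u)$, a set $D(u)$ of variables, and a *timestamp* function $\tau_u$ on assignments.

Let $\sigma_z$ sort the elements by $\tau_u(z)$, breaking ties in a fixed way. We require:

- **(E1)** No permutation is better than $\theta$. If some permutation attains $\theta$, then $\Psi$ is satisfiable. If $z$ satisfies $\Psi$, then $\sigma_z$ attains $\theta$.
- **(E2)** Each round has $O(w)$ elements, and $|\tau_u(z)-t(u)|\le3$ for all $u$ and $z$.
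- **(E3)** The timestamp $\tau_u(z)$ depends only on the variables in $D(u)$. Each $D(u)$ has size $O(1)$, and each variable lies in $O(1)$ of these sets.

The reductions below are the classical ones [18, 24], with timestamps added. First convert $\Psi$ to CNF by writing each variable with three bits and excluding each unused code and each violating tuple by a clause. Clauses have bounded length, and each bit occurs in boundedly many of them. A bit inherits the round of its variable, and a clause takes the earliest round of its bits.

Given an assignment, the *chosen literal* of a clause is its first true literal, or its first literal if none is true. Every timestamp below depends on a single bit or on the bits of a single clause, which gives (E3).

**Maximum Acyclic Subgraph.** Form a graph $G$ with two adjacent vertices for the two literals of each bit. For each clause $C$, add a clique with one vertex per literal of $C$, and join each clique vertex to the vertex of its literal. Every vertex cover has size at least
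$$\nu=\#\text{bits}+\sum_C(|C|-1),$$
and this size is attainable exactly when the formula is satisfiable.

Let $K_z$ consist of the true literal vertices and all clique vertices except those of the chosen literals. If $z$ is satisfying, $K_z$ is a vertex cover of size $\nu$. Each vertex takes the round of its bit or clause, so the rounds of adjacent vertices differ by at most 1.

The digraph has an arc $v^-\to v^+$ for each vertex $v$ of $G$, and arcs $u^+\to v^-$ and $v^+\to u^-$ for each edge $uv$. Each edge thus gives a directed 4-cycle. For any permutation, the vertices $v$ such that a backward arc leaves $v^-$ or $v^+$ form a vertex cover. So we let $\theta$ be the number of arcs minus $\nu$. Both $v^-$ and $v^+$ have round $t(v)$, and we set
$$(\tau_{v^-},\tau_{v^+})=\begin{cases}(t(v)+2,\ t(v)-2)&\text{if }v\in K_z,\\ (t(v),\ t(v)+\frac12)&\text{otherwise.}\end{cases}$$
If $K_z$ is a vertex cover, every arc $u^+\to v^-$ points forward. The only backward arcs are then $v^-\to v^+$ for $v\in K_z$. This proves (E1), and (E2) is immediate.

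**TSP.** Number the bits $1,\dots,m$ in order of their rounds, and create hubs $o_0,\dots,o_m$. For each bit $v$, create a *row*, which is a path with arcs in both directions. It consists of an end, a spacer, then two *contact* vertices and a spacer for each clause containing the bit, and finally a second end. Add arcs from $o_{v-1}$ to both ends and from both ends to $o_v$.

Each clause has one vertex. For each of its literals, add a detour through this vertex between the two corresponding contacts. The detour goes from left to right for a positive literal and from right to left for a negative one.

A Hamiltonian path must start at $o_0$ and end at $o_m$. After entering a row, it must proceed to each next vertex of the row, either directly or through a detour. Otherwise that next vertex could later be entered from, and left to, only one and the same neighbor. The directions in which the rows are traversed therefore form a satisfying assignment. Conversely, a satisfying assignment gives a Hamiltonian path that takes the detours of the chosen literals.

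Give the bits of round $t$ disjoint consecutive subintervals of $[t,t+1)$. Within the interval of bit $v$, assign equally spaced timestamps to its row, in the direction prescribed by $z$, followed by $o_v$. The hub $o_0$ has timestamp 0 and round 1. A clause vertex is placed midway between the contacts of its chosen literal. All other vertices take the round of their bit or clause. Then (E2) holds, and $\sigma_z$ is a Hamiltonian path whenever $z$ is satisfying.

To obtain symmetric TSP, add the arc $o_m\to o_0$. Replace each vertex $u$ by an undirected path $u^{\rm in},u^{\rm mid},u^{\rm out}$, and each arc $u\to v$ by the edge $u^{\rm out}v^{\rm in}$. This preserves Hamiltonicity. The three copies share the timestamp of $u$, with ties broken in the order listed. Edges have length 1, non-edges have length 2, and $\theta$ is the number of vertices.

**Keyword auctions with externalities.** In the model used in [3], with window size 1, an ad $i$ placed directly below an ad $j$ has click probability
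$$1-(1-q_i)(1-q_jw_{ji}).$$
The top ad has click probability $q_i$. The welfare is the sum of these probabilities, weighted by the values of the ads and the rates $\lambda_1>\dots>\lambda_n$ of their slots.

Take as ads the vertices of the digraph above, without the closing arc, and keep their timestamps. Give every ad value 1 and $q_i=1/2$. Let $w_{ji}$ be 1 if $j\to i$ is an arc and 0 otherwise, and take any positive decreasing rates. The welfare is at most $\theta=\frac12\lambda_1+\frac34\sum_{j\ge2}\lambda_j$, with equality exactly for Hamiltonian paths.

We can now connect local encodings with predictions.

**Lemma 9.** *Suppose that $P$ has local encodings, and let $0<\gamma<1$. There is a constant $\beta>0$ such that the following hold for every layered system of width $w$.*

1. *If the elements are listed by round, every $\sigma_z$ moves each element by $O(w)$ places.*
2. *If $z^0,z^1$ are $\gamma$-indistinguishable and $\epsilon\le\beta/\sqrt w$, then the tables of predictions of exact bias $\epsilon$ for $\sigma_{z^0}$ and $\sigma_{z^1}$ are at total variation distance at most $1/8$.*

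*Proof.* Call a pair $u,v$ *close* if $|t(u)-t(v)|\le6$. By (E2), every other pair is ordered by round in every $\sigma_z$, and each element is in $O(w)$ close pairs. This proves the first claim.

For the second, let $S$ be a uniform bit and let $X$ list the true comparisons in $\sigma_{z^S}$. Define $Y$ and $R$ as in Lemma 6. Let $L$ be the union of the sets $D(u)\cup D(v)$ over the close pairs in $R$. Given $R$, the vector $X_R$ is a function of $z^S$ restricted to $L$.

By (E2) and (E3), there are constants $C$ and $d$ such that each pair contributes at most $d$ variables to $L$, and each variable can be contributed by at most $Cw$ pairs. If a nonempty set $F$ is contained in $L$, then at least $j=\lceil|F|/d\rceil$ of at most $Cw|F|$ specified pairs lie in $R$. Hence
$$\Pr[F\subseteq L]\le\binom{Cw|F|}{j}(4\epsilon^2)^j\le(4eCd\beta^2)^j.$$
If $4eCd\beta^2\le\gamma^d$, this is at most $\gamma^{|F|}$, so $L$ is $\gamma$-sparse.

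When $L$ is harmless, $X_R$ is independent of $S$. Lemma 6 therefore gives $I(S;Y)\le0.01\ln2$. If $\Delta$ is the distance between the two tables, Pinsker's inequality gives $I(S;Y)\ge\Delta^2/2$. Thus $\Delta<1/8$. ∎

## 4 Proof of Theorem 1

We first prove Lemma 7. We rewrite the formula as a sequence of linear tests over $\mathbb F_3$, store their variables in a memory that is re-randomized in every round, and perform each test without exposing its value.

### 4.1 Linear tests

By repeating bags, we may assume that the decomposition has exactly $N\ge2$ bags and that each clause is assigned to its own bag, which contains it. By repeating literals, we may assume that each clause has three. Add a new *escape variable* $e$ to every bag.

For bag $i$, let $V_i$ contain a private copy of each variable of the bag and two auxiliary variables $y_1,y_2$. All of these range over $\mathbb F_3$. Pad with unused variables so that $|V_i|=\omega+4$.

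A *test* is a condition $\ell\ne0$, where $\ell$ is an affine function of $V_i\cup V_{i+1}$ for some $i<N$. We impose the following tests.

- Every variable differs from 2, so it is Boolean.
- Copies $v,v'$ of the same variable in consecutive bags satisfy $v-v'\ne1$ and $v-v'\ne2$, so they are equal.
- A clause $l_1\vee l_2\vee l_3$, with a negated variable $v$ written as $1-v$, gives the tests
$$l_1+l_2+1-y_1\ne0,\qquad y_1+l_3+1-y_2\ne0,\qquad y_2+e\ne0.$$
- The *final test* is $e\ne1$, for the copy of $e$ in $V_N$.

On Boolean values, $u+v+1-y\neq0$ holds when $y=u\vee v$, and it fails when $u=v=0$ and $y=1$. So all tests can be passed if and only if $\varphi$ is satisfiable. In that case, fix an assignment $s^1$ that passes them.

In any case, we can compute an assignment $s^0$ that passes all tests except the final one. Set $e=1$, set the original and unused variables to 0, and compute the auxiliary variables as disjunctions. There are $O(N^2)$ tests.

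### 4.2 A memory that tolerates leaks

Let $b=C_0\omega$, where $C_0$ is a large constant divisible by 16, and let $\alpha=2^{-30}$. Choose eight independent uniform partitions of $\{1,\dots,b\}$ into parts of size 16. Let $H\in\mathbb F_3^{(b/2)\times b}$ have the indicator vectors of the parts as its rows. This is Gallager's ensemble [14].

**Lemma 10.** *With probability at least $0.99$, every $a\in\mathbb F_3^b$ with $|a|\le\alpha b$ satisfies $|Ha|\ge|a|$.*

*Proof.* Fix a support of size $s\le\alpha b$, and place its members one at a time in each partition. A placement is a *collision* if its part already contains an earlier member. Each of the $8s$ placements is a collision with conditional probability at most $16s/(b-s)\le32s/b$.

If there are fewer than $2s$ collisions, more than $4s$ rows meet the support exactly once, and each of them gives a nonzero coordinate of $Ha$. The failure probability is therefore at most
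$$\sum_{1\le s\le\alpha b}\binom bs2^{8s}\Big(\frac{32s}b\Big)^{2s}\le\sum_{s\ge1}(2^{18}e\alpha)^s<0.01.\qquad∎$$

Since $\dim\ker H\ge b/2$, we can compute a matrix $E$ whose $\omega+4$ rows are independent vectors of $\ker H$. A *memory* is a sequence of vectors $x_0,x_1,\ldots\in\mathbb F_3^b$ and $r_1,r_2,\ldots\in\mathbb F_3^{b/2}$ satisfying
$$x_t=x_{t-1}+H^{\mathsf T}r_t. \tag{1}$$
As $EH^{\mathsf T}=0$, its *content* $Ex_t$ does not depend on $t$. In a *random memory with content $s$*, the vector $x_0$ is uniform subject to $Ex_0=s$, and the $r_t$ are independent and uniform.

**Lemma 11.** *Suppose that $H$ has the property in Lemma 10. Expose a fixed set of at most $\alpha b/2$ coordinates of each vector $x_t$ and each vector $r_t$ of a random memory. The distribution of the exposed values does not depend on the content.*

*Proof.* The exposed values are the image of $(x_0,r_1,r_2,\dots)$ under a linear map $\Lambda$. They are uniform on a coset of $\Lambda(U)$, where $U$ is the subspace defined by $Ex_0=0$. It suffices to show that $\Lambda(U)$ is the whole image of $\Lambda$. Equivalently, every linear combination of exposed values that vanishes on $U$ must vanish identically.

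Such a combination has the form
$$\sum_{t\ge0}\langle a_t,x_t\rangle+\sum_{t\ge1}\langle u_t,r_t\rangle=\langle A_0,x_0\rangle+\sum_{t\ge1}\langle HA_t+u_t,r_t\rangle,$$
where $|a_t|,|u_t|\le\alpha b/2$ and $A_t=\sum_{t'\ge t}a_{t'}$. If it vanishes on $U$, then $HA_t=-u_t$ for $t\ge1$. Moreover, $A_0$ lies in the row space of $E$, so $HA_0=0$. Put $u_0=0$.

We show by downward induction that $|A_t|\le|u_t|$. We have $|A_{t+1}|\le\alpha b/2$, either by induction or because $A_{t+1}=0$ at the last step. Hence $|A_t|\le\alpha b$, and so $|A_t|\le|HA_t|=|u_t|$.

At $t=0$ this gives $A_0=0$, and the combination vanishes identically. ∎

### 4.3 A test that hides its value

Let $\zeta$ be a 3-cycle in the symmetric group $S_3$. For $y\in\mathbb F_3$, the element $\zeta^y$ is conjugate to $\zeta$ exactly when $y\ne0$. We check conjugacy on a cylinder.

Put $B=2b$. The *cylinder* has vertices $(\rho,j)$ for $0\le\rho\le B$ and $j\in\mathbb Z_B$. It has horizontal edges $(\rho,j-1)\to(\rho,j)$, said to be at *position* $j$, and vertical edges $(\rho-1,j)\to(\rho,j)$. Rows $0$ and $B$ are the *top* and the *bottom*.

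A labeling of the edges by $S_3$ is *flat* if the two directed paths across each unit square have the same product. Consider two consecutive rows, with horizontal labels $g_j$ and $g'_j$ and vertical labels $h_j$ between them. Flatness says that
$$g_jh_j=h_{j-1}g'_j\qquad\text{for all }j.$$
These equations imply $(g_1\cdots g_B)h_0=h_0(g'_1\cdots g'_B)$. Conversely, any $h_0$ with this property extends to a solution of them. Hence given top and bottom rows extend to a flat labeling if and only if their products are conjugate, and an extension is then easy to compute.

A *random flat labeling* with these two rows is obtained as follows. Start from any flat extension $g$. Choose $\chi(v)\in S_3$ independently and uniformly for every vertex outside the top and bottom, and put $\chi(v)=1$ on those two rows. Give the edge $u\to v$ the label $\chi(u)^{-1}g(u,v)\chi(v)$. This preserves flatness and both boundary rows.

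A *cluster* of an edge set is a connected component of the undirected graph formed by its edges. A cluster *covers* position $j$ if it contains a horizontal edge at that position.

**Lemma 12.** *Let $F$ be a set of edges whose clusters each have fewer than $B$ edges. The distribution of a random flat labeling on $F$ depends only on the top labels at positions covered by clusters meeting the top, and on the bottom labels at positions covered by clusters meeting the bottom.*

*Proof.* A cluster $Q$ cannot meet both the top and the bottom. The positions it covers form a proper cyclic interval, possibly empty. Thus $Q$ lies in the full-height rectangle over this interval.

The rectangle is simply connected and $g$ is flat. So on the rectangle we can write $g(u,v)=\psi(u)^{-1}\psi(v)$ for some function $\psi$ on its vertices. Normalize $\psi$ to be 1 at the top left corner if $Q$ meets the top, and at the bottom left corner otherwise.

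The final label of an edge $u\to v$ of $Q$ is
$$\big(\psi(u)\chi(u)\big)^{-1}\big(\psi(v)\chi(v)\big).$$
At the vertices of $Q$ outside the boundary rows, the values $\psi(v)\chi(v)$ are independent and uniform. At its boundary vertices, they are products of boundary labels at covered positions. Different clusters have disjoint vertex sets, so their labels are independent. ∎

### 4.4 Proof of Lemma 7

**The system.** Divide the rounds into phases $1,\dots,N-1$. Phase $i$ performs the tests on $V_i\cup V_{i+1}$ one after another, using $B+1$ rounds for each.

For each $i$ there is a memory whose content represents $V_i$. It lives during phases $i-1$ and $i$, as far as these exist, and advances by one step of (1) per round. The coordinates of its vectors are variables of $\Psi$, and each coordinate of (1) is a constraint.

Suppose that a test $\ell\ne0$ starts in round $t$. Substitute for $V_i$ and $V_{i+1}$ the contents of the two live memories, expressed through their vectors $x$ in round $t$. This gives
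$$\ell=\ell_1+\dots+\ell_B,$$
where $\ell_j$ is an affine function of the $j$-th of these $2b$ coordinates.

Create a cylinder for the test, with its edge labels as variables. An edge whose head is in row $\rho$ belongs to round $t+\rho$. Constrain every square to be flat, the top label at position $j$ to be $\zeta^{\ell_j}$, and the bottom row to be $(\zeta,1,\dots,1)$.

The result is a layered system of width $O(b)$ with at least $N$ variables. Its constraints force the memory contents to pass every test. Conversely, contents that pass every test extend to a satisfying assignment. This proves the first claim, for every choice of $H$.

**The two assignments.** To generate $z^1$, take independent random memories with contents given by $s^1$. Then take independent random flat labelings of all cylinders, with the prescribed boundary rows. This assignment satisfies $\Psi$.

Generate $z^0$ in the same way from $s^0$, with one exception. In the final test, the product of the top row is now the identity, so we use the bottom row $(1,\dots,1)$. Thus the bottom rows of $z^0$ and $z^1$ differ in a single label. The assignment $z^0$ can be sampled in polynomial time.

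**Sparse sets are harmless.** Assume that $H$ has the property in Lemma 10. Put $j_0=\lceil\alpha b/4\rceil$, and choose $\gamma$ so that $(32\gamma)^{\alpha/4}\le2^{-4}$. Let $L$ be $\gamma$-sparse. We claim that the following hold together with probability at least $0.99$, where clusters refer to the edges in $L$.

- **(a)** Every memory vector has fewer than $j_0$ coordinates in $L$.
- **(b)** In every cylinder, each cluster has fewer than $j_0$ edges, and the clusters meeting the top have fewer than $j_0$ edges in total.
- **(c)** In the cylinder of the final test, no cluster meeting the bottom covers position 1.

A given vector violates (a) with probability at most $2^b\gamma^{j_0}$.

For (b), note that at most $16^j$ connected sets of $j$ edges contain a given vertex. Indeed, each is traced by a closed walk of length $2j$, and the degrees are at most 4. Similarly, at most $2^B32^j$ sets of $j$ edges have all their components meeting the top. To specify one, choose a top vertex in each component, the sizes of the components, and their walks.

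A violation of either part of (b) contains a set of the corresponding kind with exactly $j_0$ edges, obtained by growing it one edge at a time. So a given cylinder violates (b) with probability at most
$$B(B+1)(16\gamma)^{j_0}+2^B(32\gamma)^{j_0}.$$
Since $(32\gamma)^{j_0}\le2^{-4b}$, the bounds for a vector and for a cylinder are both at most $2^{-b}$. There are $O(bN^2)$ vectors and cylinders, and $b\ge C_0\log N$. For large $C_0$, conditions (a) and (b) therefore fail with total probability below $0.005$.

A cluster with $j$ edges that violates (c) contains one of $2j$ specified bottom vertices. So (c) fails with probability at most $\sum_{j\ge1}2j(16\gamma)^j<0.005$. This proves the claim.

Now fix a set $L$ satisfying (a)–(c), and condition on all memory variables. By (b) and Lemma 12, the distribution of the cylinder labels in $L$ is determined by the boundary labels at covered positions. By (c), the one bottom label that differs between $z^0$ and $z^1$ is not among them. The top labels involved are fixed functions of fewer than $j_0$ memory coordinates per cylinder.

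Expose these coordinates, together with the memory coordinates in $L$. Each memory vector is read by at most one cylinder, so at most $2(j_0-1)<\alpha b/2$ of its coordinates are exposed. By Lemma 11 and the independence of the memories, the exposed values have the same distribution under $z^0$ and $z^1$. Given these values, the cylinder labels in $L$ also have the same distribution. Hence $L$ is harmless. ∎

### 4.5 Completing the proof

Let $\mathcal A$ be an algorithm as in Theorem 1. Consider a binary constraint satisfaction instance of size $m$, given with a path decomposition of width $\kappa\ge1$ of its constraint graph. This problem includes $\kappa$-Clique, using $\kappa$ variables that range over the vertices. It also includes List Coloring parameterized by pathwidth, which is XNLP-complete [7]. So it suffices to give a randomized fixed-parameter algorithm for it.

Write each value in binary, and exclude each forbidden value or pair of values by a clause. Split long clauses into chains of 3-clauses. A chain needs only two auxiliary variables in a bag at a time. After padding, we obtain an input to Lemma 7 with
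$$m\le N\le m^{O(1)},\qquad\omega=O(\kappa\log m).$$
Apply Lemma 7 and then the local encoding of $P$, listing the elements by round. The system has width $w=O(\kappa\log m)$, and the instance has $n$ elements with $m\le n\le m^{O(1)}$.

Let $\beta$ be given by Lemma 9, and let $\epsilon'$ be the largest power of two not exceeding $\beta/\sqrt w$. For a large constant $C$, let $m_0(\kappa)$ be the least integer with $f(m_0)\ge C\kappa$. If $m<m_0(\kappa)$, use exhaustive search. Otherwise $f(n)\log n\ge C\kappa\log m$. Then $\epsilon'\ge1/\sqrt{f(n)\log n}$, and every $\sigma_z$ moves each element by at most $f(n)\log n$ places.

Sample $z^0$ and a table of predictions of exact bias $\epsilon'$ for $\sigma_{z^0}$. Run $\mathcal A$ on this table, stopping it at its time bound. Accept if it returns a permutation that attains $\theta$.

If the input is unsatisfiable, (E1) shows that we never accept. Suppose that it is satisfiable and that the second claim of Lemma 7 holds. Every $\sigma_{z^1}$ is then optimal, and the instance is $f(n)\log n$-position enhanced. On predictions for $\sigma_{z^1}$, the algorithm would attain $\theta$ with probability at least $2/3$. By Lemma 9, using our table instead lowers this probability by at most $1/8$. We therefore accept with probability at least
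$$0.99\,(2/3-1/8)>1/2.\qquad∎$$

The proof applies to every permutation problem that has local encodings.

## 5 About biases above the threshold

We now prove Theorem 2. Instead of estimating the position of each element, we compute a short list of sets that contains every prefix of the predictor's optimal permutation $\sigma^*$. Candidates are eliminated by pairwise tests, as in estimation by testing [6].

**Lemma 13.** *From $\epsilon$ and a table of predictions of bias $\epsilon$ for $\sigma^*$, one can compute in time $2^{O(1/\epsilon^2)}n^{O(1)}$ a list of sets that contains all prefix sets of $\sigma^*$ with probability at least $1-1/n$.*

*Proof.* Let $M=4^h$ be the least power of 4 with
$$M\ge160\epsilon^{-4}\qquad\text{and}\qquad M\ge5\epsilon^{-2}\ln(n+1).$$
Then $\sqrt M=O(\epsilon^{-2}+\log n)$. For sets $S,S'$ of elements, define
$$d(S,S')=|S\setminus S'|\cdot|S'\setminus S|,\qquad Q(S,S')=\sum_{u\in S\setminus S'}\ \sum_{v\in S'\setminus S}q(u,v).$$
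Note that $Q(S,S')=-Q(S',S)$.

Let $A_i=\{a_1,\dots,a_i\}$. A *true prefix* of $A_i$ is an initial segment of $A_i$ in the order $\sigma^*$. Let $\mathcal F_i$ consist of the sets $S\subseteq A_i$ such that $d(S,T)\le M$ for every true prefix $T$ of $A_i$. This family does not depend on the predictions.

*Counting.* We claim that $|\mathcal F_i|\le(n+1)2^{18\sqrt M}$. For $S\in\mathcal F_i$, let $\lambda_j$ be the number of members of $S$ that come after the $j$-th non-member of $S$ in $A_i$, in the order $\sigma^*$. The set $S$ is determined by $|S|$ and the nonincreasing sequence $\lambda$. Taking $T$ to end at the $j$-th non-member gives $j\lambda_j\le M$.

The Young diagram of $\lambda$ is therefore determined by its first $2^h$ rows and its first $2^h$ columns, and the column lengths obey the same inequality. For $0\le k\le h$, the rows with $2^k\le j<2^{k+1}$ can be chosen in at most
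$$\binom{M/2^k+2^k}{2^k}\le\big(2e\cdot4^{h-k}\big)^{2^k}$$
ways. The product of these bounds is at most $2^{9\cdot2^h}$. The same holds for the columns, which proves the claim.

*The algorithm.* Start with $\mathcal L_0=\{\emptyset\}$. At step $i$, form
$$\mathcal L'_i=\mathcal L_{i-1}\cup\{S\cup\{a_i\}:S\in\mathcal L_{i-1}\}.$$
Obtain $\mathcal L_i$ by deleting each $S$ for which some $S'\in\mathcal L'_i$ has $d(S,S')>M$ and $Q(S',S)>0$. Abort if $|\mathcal L_i|>(n+1)2^{18\sqrt M}$. Return $\mathcal L_n$. The running time is $2^{O(\sqrt M)}n^{O(1)}$.

*Correctness.* Form $\mathcal F'_i$ from $\mathcal F_{i-1}$ in the same way as $\mathcal L'_i$ from $\mathcal L_{i-1}$. If $T$ is a true prefix of $A_i$ and $S\subseteq A_i$, every element of $T\setminus S$ precedes every element of $S\setminus T$. So $Q(T,S)$ is a sum of $d(S,T)$ independent signs, each of mean at least $2\epsilon$. Hoeffding's inequality gives
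$$\Pr[Q(T,S)\le0]\le e^{-2\epsilon^2d(S,T)}.$$
Consider the event that $Q(T,S)>0$ for all $i$, all true prefixes $T$ of $A_i$, and all $S\in\mathcal F'_i$ with $d(S,T)>M$. It fails with probability at most
$$2n(n+1)^2\,2^{18\sqrt M}e^{-2\epsilon^2M}\le1/n.$$

On this event, we show by induction that $\mathcal L_i$ contains all true prefixes of $A_i$ and is contained in $\mathcal F_i$. The induction hypothesis implies that $\mathcal L'_i$ contains all true prefixes and is contained in $\mathcal F'_i$. By antisymmetry of $Q$, no true prefix is deleted. Any $S\in\mathcal L'_i\setminus\mathcal F_i$ has $d(S,T)>M$ for some true prefix $T$, and this $T$ causes $S$ to be deleted. In particular, the algorithm does not abort. ∎

*Proof of Theorem 2.* For both classes of [3], the objective is a sum of terms, the $j$-th of which depends only on the set of the first $j$ elements and on the last $c+1$ of them, in order. For $c$-local problems this is immediate. For decomposable problems it holds with $c=1$: apply the decomposition identity of [3, Section 3.1] to the interval $[1,j]$, split after position $j-1$, for each $j\ge3$. We may also let the terms depend on the first element, which accounts for the closing edge of a tour.

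Compute the list of Lemma 13. Run a dynamic program whose states consist of a listed set, its first element, and its last $c$ elements in order. A transition appends one element. This finds the best permutation all of whose prefix sets are listed, in time $2^{O(1/\epsilon^2)}n^{O(1)}$. With probability at least $1-1/n$, the permutation $\sigma^*$ is one of the candidates, so the result is optimal. ∎

## References

1. M. Ajtai. Secure computation with information leaking to an adversary. STOC 2011.
2. P. Ananth, Y. Ishai, A. Sahai. Private circuits: a modular approach. CRYPTO 2018.
3. E. Bampis, B. Escoffier, D. Fotakis, P. Patsilinakos, M. Xefteris. Polynomial time learning-augmented algorithms for NP-hard permutation problems. arXiv:2502.00841, 2025.
4. E. Bampis, B. Escoffier, D. Fotakis, G. Mitropoulos, M. Xefteris. What to predict for efficient scheduling on parallel machines. arXiv:2611.13980, 2026.
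5. T. Belova, Y. Dementiev, D. Sagunov. Learning augmented exact exponential algorithms. arXiv:2606.18807, 2026.
6. L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincaré Probab. Statist. 42, 2006.
7. H. L. Bodlaender, C. Groenland, J. Nederlof, C. M. F. Swennenhuis. Parameterized problems complete for nondeterministic FPT time and logarithmic space. FOCS 2021.
8. H. Bombín. Single-shot fault-tolerant quantum error correction. Phys. Rev. X 5, 2015.
9. M. Braverman, E. Mossel. Noisy sorting without resampling. SODA 2008.
10. V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee, D. Panigrahi. Max-Cut with $\epsilon$-accurate predictions. arXiv:2402.18263, 2024.
11. A. Duc, S. Dziembowski, S. Faust. Unifying leakage models: from probing attacks to noisy leakage. EUROCRYPT 2014.
12. U. Feige, D. Lapidot, A. Shamir. Multiple noninteractive zero knowledge proofs under general assumptions. SIAM J. Comput. 29, 1999.
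13. A. Gál, S. Halevi, R. J. Lipton, E. Petrank. Computing from partial solutions. CCC 1999.
14. R. G. Gallager. *Low-Density Parity-Check Codes.* MIT Press, 1963.
15. S. Ghoshal, K. Makarychev, Y. Makarychev. Constraint satisfaction problems with advice. arXiv:2403.02212, 2024.
16. D. Gottesman. Fault-tolerant quantum computation with constant overhead. Quantum Inf. Comput. 14, 2014.
17. Y. Ishai, A. Sahai, D. Wagner. Private circuits: securing hardware against probing attacks. CRYPTO 2003.
18. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
19. J. Kilian. Founding cryptography on oblivious transfer. STOC 1988.
20. T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. J. ACM 68, 2021.
21. E. Miles, E. Viola. Shielding circuits with groups. STOC 2013.
22. L. H. Ozarow, A. D. Wyner. Wire-tap channel II. AT&T Bell Lab. Tech. J. 63, 1984.
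23. Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 2017.
24. M. Sipser. *Introduction to the Theory of Computation*, 3rd edition, Section 7.5. Cengage, 2012.
25. M. Sipser, D. A. Spielman. Expander codes. IEEE Trans. Inf. Theory 42, 1996.
26. A subexponential-time algorithm for the Traveling Salesperson Problem. Preprint, arXiv:2612.27184.
27. Subexponential algorithms for vertex-ordering problems. Preprint, arXiv:2612.48266.
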